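# A Short Proof of Global Convergence for cgR-SPLINE on Finite Integer-Ordered Spaces, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cgR-SPLINE algorithm of Nagaraj and Pasupathy restarts a local solver to minimize a simulated objective under simulated constraints. We give a short, self-contained proof of its global convergence theorem in the original setting: a finite domain, light-tailed estimators, independent restarts that can reach an optimum, and polynomially or geometrically growing sample sizes. The proof is a union bound over the most recent restarts, and it needs no local convergence theory. (i) The almost sure statement is proved as printed. (ii) The rate statement is proved under a condition on the restart budgets that polynomial and geometric budgets satisfy. (iii) The printed statement omits this condition, but a two-point example shows that it is false for every divergent budget sequence that violates it. (iv) For all divergent budget sequences we prove a bound that the example matches, up to the constant in the exponent.

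*Key words:* simulation optimization; stochastic constraints; multistart; convergence rate

## 1. INTRODUCTION

This paper concerns the problem

$$P:\quad \text{minimize } g(x)\quad\text{subject to } h_i(x)\le 0,\ i=1,\dots,c,\quad x\in\mathbb X,$$

where $\mathbb X\subset\mathbb Z^d$ is finite, and $g$ and $h_i$ are known only through estimators $\hat g_m$ and $\hat h_{i,m}$ of sample size $m$. Nagaraj and Pasupathy (2015), henceforth NP, introduced cgR-SPLINE for such problems. Its $r$th outer iteration spends a budget $b_r$ on a local search and compares the result with the previous incumbent to obtain a new incumbent $Z_r$.

Let $\mathscr G$ be the set of global minimizers. NP's main theorem, their Theorem 5, makes two assertions involving an exponent $\gamma\in(0,1)$ that is recalled in Section 6. The first is that, whenever $b_r\to\infty$,

$$\Pr\{Z_r\notin\mathscr G\}=O\big(e^{-c'b_r^\gamma}\big)+O(\tau^r)\quad\text{for some } c'>0,\ \tau\in(0,1). \tag{1}$$

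The second is that, if $b_r^\gamma/\log r\to\infty$, then with probability one $Z_r\in\mathscr G$ for all large $r$.

### 1.1. Questions Considered

NP reach this theorem through a local convergence rate and a case analysis.

**Q.1** Can it be proved without either?

There is also a difficulty with (1). A large current budget need not recover an optimum that was lost just before, when the budget may have been much smaller.

**Q.2** For which budget sequences is (1) true?

## 2. COMPETING ARGUMENTS

The only earlier proof known to us is NP's. It builds on their feasibility estimates (Lemma 3) and their local rate (Theorem 3). It decomposes failure by the last time an optimum was lost, splits each restart into four cases, and splits each comparison into six. Its display (18) then bounds the total error of comparisons $2,\dots,r$ by the error at the $r$th sample size. That step is not valid, and Section 7 shows that it cannot be repaired for all budgets.

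The tools used here are standard. Uniform deviation bounds on a finite set are used to preserve ordering by Kleywegt et al. (2001), and to control relaxed feasible sets by Wang and Ahmed (2008). The principle that repeated discovery and increasingly reliable comparisons give convergence is familiar from noisy random search (Devroye 1976a, Homem-de-Mello 2003).

Two recent papers on blind random search without stochastic constraints are close in method. Zhou and Spall (2026) obtain rates by examining a final block of candidates. Zhou and Jiang (2026) handle a data-dependent sample by a union bound over its possible values, and point to a related argument of Devroye (1976b). We use both devices. What is added here is the removal of the local theory from the analysis of cgR-SPLINE, a block length adapted to the budgets, and a matching lower bound.

## 3. SUMMARY

Lemma 1 shows that a comparison rarely discards an optimum. Lemma 2 shows that every late restart finds an optimum with probability bounded away from zero. Theorem 1 combines the two in one union bound, which answers Q.1.

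Theorem 2 answers Q.2 and plays no part in the proof of Theorem 1. It shows that the budget condition (C.4), under which we prove (1), is necessary. Thus we prove NP's theorem for every budget sequence for which it is true.

## 4. NOTATION AND CONVENTION

(i) $\mathcal F$ is the feasible set of $P$. (ii) The sample sizes $m_k$ are positive integers, $M_k=m_1+\dots+m_k$, and $M_0=0$. (iii) The budgets $b_r\ge1$ are deterministic. (iv) $C$ and $\kappa$ denote positive constants that may change between occurrences but never depend on an iteration index. (v) References to NP's statements and numbering are to the manuscript submitted to *Operations Research*.

## 5. cgR-SPLINE OVERVIEW AND LISTING

At sample size $m_k$, a point $x$ is *sample-feasible* if $\hat h_{i,m_k}(x)\le\epsilon_{i,k}(x)$ for all $i$, where $\epsilon_{i,k}(x)>0$ is a relaxation. Starting from $Z_0=x_0$ and $t_0=0$, outer iteration $r$ has three steps.

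1. **Search.** Run the local solver from a random point $X_r$. Inner iteration $k$ uses sample size $m_k$, costs $U_{k,r}m_k$ simulation calls, and ends at a point $W_{k,r}\in\mathbb X$.
2. **Stop.** Let $k_r$ be the first inner iteration at which the cumulative cost exceeds $b_r$. Set $Y_r=W_{k_r,r}$ and $t_r=\max\{t_{r-1},m_{k_r}\}$.
3. **Compare.** At sample size $t_r$, let $Z_r$ minimize $\hat g_{t_r}$ over the sample-feasible members of $\{Z_{r-1},Y_r\}$. If there is a tie, or neither is sample-feasible, take either point.

We keep two standing conventions of NP.

- The number of steps per inner iteration is bounded: $1\le U_{k,r}\le u$ for a constant $u$ (see their (14)).
- The searches are independent across $r$, and the solver does not change with $r$ (their Section 6.2). Given $X_r=x$, the path $(W_k)_{k\ge1}$ that the solver would follow with an infinite budget therefore has a law $\Pr_x$ that does not depend on $r$. Its limit is denoted by $Y_\infty$.

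The observations in Step 3 may be fresh or reused. We assume no independence between comparisons, or between comparisons and searches.

**Remark 1.** NP's listing prints "arg max" and $Y_k$ in the comparison step. We read these as arg min and $Y_r$, as their proof does. Their display (4) stops one inner iteration earlier than their listing. Since $m_{k+1}=\Theta(m_k)$, this affects only constants.

## 6. MAIN RESULTS

**Assumption 1** (NP's Assumptions 3 and 4). *Each $\hat h_{i,m}(x)$ is the average of $m$ iid copies of a variable $H_i(x)$ that has mean $h_i(x)$ and a finite moment-generating function near zero.*

**Assumption 2** (NP's Assumption 5). *For all $x\in\mathbb X$ and $\varepsilon>0$,*
$$\limsup_{k\to\infty}\,m_k^{-1}\log\Pr\{|\hat g_{m_k}(x)-g(x)|\ge\varepsilon\}<0.$$

**Assumption 3** (NP's Assumption 7). *The set $B=\{x\in\mathcal F:\Pr_x\{Y_\infty\in\mathscr G\}>0\}$ satisfies $\liminf_r\Pr\{X_r\in B\}>0$.*

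NP phrase their Assumption 5 as a large-deviation principle, which they apply in the Gärtner–Ellis setting. Our Assumption 2 is the tail bound that they draw from it in their (6) and (15). Their Assumptions 1 and 2 are not needed here.

The relaxations satisfy

$$s_l\,m_k^{-\delta}\le\epsilon_{i,k}(x)\le s_u\,m_k^{-\delta},\qquad 0<\delta<\tfrac12,\quad 0<s_l\le s_u<\infty. \tag{C.1}$$

This is NP's condition (C.1) without its independence requirement. The sample sizes follow one of the two regimes in NP's theorem:

$$m_k=\Theta(k^q)\text{ with } q>0,\qquad\text{or}\qquad m_k=\Theta(a_{\rm in}^k)\text{ with } a_{\rm in}>1. \tag{C.2}$$

Put $\beta=1-2\delta$. As in NP, let $\gamma=\beta q/(q+1)$ in the first regime and $\gamma=\beta$ in the second. In these regimes $M_k$ is $\Theta(k^{q+1})$ and $\Theta(a_{\rm in}^k)$ respectively, so in both

$$M_k^\gamma=\Theta(m_k^\beta). \tag{2}$$

Finally, let $a_r=\max_{j\le r}b_j^\gamma$.

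### 6.1. A Single Outer Iteration

Call comparison $r$ *faulty* if at least one of $Z_{r-1}$ and $Y_r$ lies in $\mathscr G$ but $Z_r$ does not.

**Lemma 1.** *Let $\mathbb X$ be finite, and let Assumptions 1 and 2 and conditions (C.1) and (C.2) hold. Then comparison $r$ is faulty with probability at most $Ce^{-\kappa a_r}$.*

*Proof.* Choose $\Delta>0$ smaller than every positive number of the form $h_i(x)$ or $g(x)-g(y)$ with $x,y\in\mathbb X$. Consider the estimators available to comparison $r$. Call an index $k$ *accurate* if $(s_l+s_u)m_k^{-\delta}\le\Delta$ and

$$|\hat h_{i,m_k}(x)-h_i(x)|\le s_lm_k^{-\delta},\qquad|\hat g_{m_k}(x)-g(x)|\le\Delta/2\qquad\text{for all } i,x.$$

At an accurate index,

$$\begin{aligned}
h_i(x)\le0&\ \Longrightarrow\ \hat h_{i,m_k}(x)\le s_lm_k^{-\delta}\le\epsilon_{i,k}(x),\\
h_i(x)>0&\ \Longrightarrow\ \hat h_{i,m_k}(x)>\Delta-s_lm_k^{-\delta}\ge\epsilon_{i,k}(x),\\
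g(y)<g(x)&\ \Longrightarrow\ \hat g_{m_k}(y)<\hat g_{m_k}(x).
\end{aligned}$$

Feasibility and strict order are then judged correctly, so a comparison made at an accurate index is not faulty.

By Assumption 1 and Taylor's theorem, there are $v,\lambda_0>0$ with $\mathrm E\,e^{\lambda(H_i(x)-h_i(x))}\le e^{v\lambda^2}$ for all $i$, $x$ and $|\lambda|\le\lambda_0$. Enlarge $v$ so that $s_l/(2v)\le\lambda_0$. The exponential Markov inequality with $\lambda=s_lm^{-\delta}/(2v)$ gives

$$\Pr\{|\hat h_{i,m}(x)-h_i(x)|>s_lm^{-\delta}\}\le2e^{m(v\lambda^2-\lambda s_lm^{-\delta})}=2e^{-s_l^2m^\beta/(4v)}.$$

Sum over $i$ and $x$, and add the bounds from Assumption 2, noting that $m_k\ge m_k^\beta$. For some $\kappa_1>0$, index $k$ is then inaccurate with probability at most $Ce^{-2\kappa_1m_k^\beta}$. Here $C$ absorbs finitely many small $k$.

The stopping rule gives $b_j<uM_{k_j}$. By (2), there is therefore $\kappa_2>0$ such that $t_r^\beta=\max_{j\le r}m_{k_j}^\beta\ge\kappa_2a_r$ on every sample path. A union bound over the indices that the comparison could use bounds the probability of a fault by

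$$\sum_{k:\ m_k^\beta\ge\kappa_2a_r}Ce^{-2\kappa_1m_k^\beta}\ \le\ Ce^{-\kappa_1\kappa_2a_r}\sum_{k\ge1}e^{-\kappa_1m_k^\beta}.$$

The last series converges by (C.2). □

The next lemma takes the place of NP's local convergence theory.

**Lemma 2.** *Let $\mathbb X$ be finite, let Assumption 3 hold, and let $b_r\to\infty$. Then there are $p\in(0,1)$ and $R\in\mathbb N$ such that $\Pr\{Y_r\in\mathscr G\}\ge p$ for all $r>R$.*

*Proof.* A convergent sequence in $\mathbb X$ is eventually constant. Hence $\{Y_\infty\in\mathscr G\}$ is contained in the increasing union of the events $A_K=\{W_k\in\mathscr G\text{ for all }k\ge K\}$. Since $B$ is finite and nonempty, some $K$ satisfies $\nu:=\min_{x\in B}\Pr_x(A_K)>0$.

Once $b_r\ge uM_K$, we have $k_r\ge K$ on every sample path, and so $\Pr\{Y_r\in\mathscr G\}\ge\nu\Pr\{X_r\in B\}$. Assumption 3 completes the proof. □

### 6.2. Global Convergence and Rate

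Looking further back gives more chances to find an optimum, but it includes less reliable comparisons. The block length that balances the two effects is

$$\ell_r=\max\{\ell\in\{1,\dots,r\}:\ a_{r-\ell+1}\ge\ell\}.$$

This is the h-index (Hirsch 2005) of the numbers $a_1,\dots,a_r$. If $1\le\ell\le r/2$, then $a_{r-\ell+1}\ge b_{\lceil r/2\rceil}^\gamma$. Hence

$$\ell_r\ge\big\lfloor\min\{r/2,\ b_{\lceil r/2\rceil}^\gamma\}\big\rfloor. \tag{3}$$

**Theorem 1.** *Let $\mathbb X$ be finite, let Assumptions 1–3 and conditions (C.1) and (C.2) hold, and let $b_r\to\infty$. Then the incumbents of Section 5 satisfy*

$$\Pr\{Z_r\notin\mathscr G\}\le Ce^{-\kappa\ell_r}\qquad\text{for all } r. \tag{4}$$

*In particular, $\Pr\{Z_r\notin\mathscr G\text{ infinitely often}\}=0$ if*

$$b_r^\gamma/\log r\to\infty, \tag{C.3}$$

*and the rate (1) holds if*

$$\liminf_{r\to\infty}\frac{\ell_r}{\min\{r,\,b_r^\gamma\}}>0. \tag{C.4}$$

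*Proof.* Write $\ell=\ell_r$, and consider the outer iterations $j=r-\ell+1,\dots,r$. Each has $a_j\ge\ell$. If one of them has $Y_j\in\mathscr G$ and none has a faulty comparison, then $Z_j,\dots,Z_r$ all lie in $\mathscr G$. The searches are independent, so Lemmas 1 and 2 give

$$\Pr\{Z_r\notin\mathscr G\}\le(1-p)^{\ell-R}+C\ell e^{-\kappa\ell}.$$

After a change of constants, this is (4).

Under (C.3), inequality (3) gives $\ell_r/\log r\to\infty$. The bounds (4) are then summable, and the Borel–Cantelli lemma applies.

Under (C.4), there is $c'>0$ such that $e^{-\kappa\ell_r}\le e^{-c'b_r^\gamma}+e^{-c'r}$ for all large $r$. This gives (1) with $\tau=e^{-c'}$. □

By (3), condition (C.4) holds whenever $b_r=O(b_{\lceil r/2\rceil})$, and also whenever $\liminf_r b_r^\gamma/r>0$. It therefore covers polylogarithmic, polynomial and geometric budgets.

**Remark 2.** The upper bounds on the optimality gap derived in NP's Theorems 6 and 7 follow at once. Let $g^*$ be the optimal value, $E_r=\mathrm E|g(Z_r)-g^*|$, and $w_r=b_1+\dots+b_r$. Since $g$ is bounded, (4) gives $E_r\le Ce^{-\kappa\ell_r}$. Now apply (3).

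- If $b_r=\Theta(r^s)$ with $s>0$, then $w_r=\Theta(r^{s+1})$, and $E_r\le C\exp\{-\kappa\,w_r^{\min\{1,s\gamma\}/(s+1)}\}$.
- If $b_r=\Theta(a_{\rm out}^r)$ with $a_{\rm out}>1$, then $\log w_r=\Theta(r)$, and $E_r\le Cw_r^{-\kappa}$.

## 7. A TWO-POINT EXAMPLE

Let $\mathbb X=\{0,2\}\subset\mathbb Z$, with neighborhoods $\{x-1,x,x+1\}$ and $x_0=2$. The objective $g(x)=x$ is observed with iid standard normal noise. There is one constraint, with $H(0)$ standard normal and $H(2)$ uniform on $\{-1,-3\}$. The estimators are sample means, and the relaxation is $m_k^{-\delta}$. The starting points are iid uniform on $\mathbb X$ and independent of the observations.

Neither point has another neighbor in $\mathbb X$. Each inner iteration therefore simulates the current point and stays there, so $U_{k,r}=1$ and $Y_r=X_r$.

Here $\mathscr G=B=\{0\}$. The constraint binds at $0$, while $2$ is always sample-feasible. Under (C.2), all of our hypotheses hold. So do all of NP's, their Assumption 2 vacuously.

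**Theorem 2.** *In this example, for every $\delta\in(0,1/2)$, every $\{m_k\}$ satisfying (C.2), and every budget sequence $b_r\to\infty$,*

$$\Pr\{Z_r\notin\mathscr G\}\ge e^{-C\ell_r}\qquad\text{for all } r. \tag{5}$$

*Consequently, (1) holds in this example if and only if (C.4) holds.*

*Proof.* The quantities $k_j$ and $t_j$ are now deterministic, and $M_{k_j-1}\le b_j$. Condition (C.2) gives $M_k\le C\max\{1,M_{k-1}\}$, so $M_{k_j}\le Cb_j$. By (2), it follows that $t_j^\beta\le Ca_j$ for every $j$.

Take $j=\max\{1,r-\ell_r\}$. If $\ell_r<r$, the maximality of $\ell_r$ gives $a_j<\ell_r+1$. Otherwise $a_j=a_1$. In both cases $t_j^\beta\le C\ell_r$.

Suppose that $X_j=\dots=X_r=2$, and that the estimator of comparison $j$ satisfies $\hat h_{t_j}(0)>t_j^{-\delta}$. Then $Z_j=2$, and no other point is proposed up to iteration $r$, so $Z_r=2$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $z\ge0$ we have $1-\Phi(z)\ge\phi(z+1)\ge e^{-z^2-2}$. Therefore

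$$\Pr\{Z_r\notin\mathscr G\}\ge2^{-(r-j+1)}\big(1-\Phi(t_j^{\beta/2})\big)\ge2^{-\ell_r-1}e^{-t_j^\beta-2}\ge e^{-C\ell_r}.$$

If (1) holds, comparing it with (5) gives $\ell_r\ge\kappa\min\{r,b_r^\gamma\}-C$. The minimum tends to infinity, so (C.4) follows. The converse is part of Theorem 1. □

Condition (C.4) can fail even for nondecreasing budgets that satisfy (C.3). Let $r_n=2^{2^n}$ for $n\ge0$, let $b_1=1$, and let

$$b_r=\lceil r_n^{1/\gamma}\rceil\qquad\text{for } r_n\le r<r_{n+1}.$$

Then $b_r^\gamma\ge\sqrt r$ for all $r$. At $r=r_{n+1}$ we have $b_r^\gamma\ge r$, so (1) would make the error exponentially small in $r$. But at these indices $\ell_r\le\max\{1,a_{r-1}\}=O(\sqrt r)$, so by (5) the error is at least $e^{-C\sqrt r}$.

## 8. CONCLUDING REMARKS

On a finite domain, the global behavior of cgR-SPLINE rests on two facts: late restarts find an optimum with probability bounded away from zero, and comparisons seldom discard one. Two further points may be useful.

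(i) The proof never uses the local optimality of $Y_r$. It applies to any solver that meets the conventions of Section 5 and Assumption 3.

(ii) For arbitrary divergent budgets, the worst-case exponent has order $\ell_r$, which depends on earlier budgets as well as the current one. We have not determined the best constant $\kappa$ in (4).
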